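# Extending Smooth Exp-concave Losses Beyond the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some online algorithms evaluate gradients at infeasible points, and so assume that the losses are smooth and exp-concave on a set larger than the feasible set. We ask whether this can always be arranged by extending the losses. It cannot. Every convex body of dimension at least two, including the Euclidean ball, carries a smooth exp-concave loss with no smooth convex extension to any neighborhood. On a polytope the loss can be infinitely differentiable. The obstruction is exactly logarithmic: a $\beta$-smooth loss with condition number $\kappa$ extends with smoothness $\frac{\beta}{4}\ln\kappa+O(\beta)$, and this is optimal on every such body. The logarithm also changes the minimax regret. If the squared gradient norms at the best fixed point sum to $O(1)$, the optimal regret is $\Theta(1)$ for globally smooth losses and $\Theta(\log T)$ for losses that are smooth only on the feasible set. We also find the exact two-point inequality that replaces cocoercivity on a convex set.

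## 1 Introduction

In online convex optimization, a learner repeatedly picks a point in a convex set $\mathcal K$ and then pays a convex loss. The regret depends only on the values of the losses on $\mathcal K$, yet algorithms often need more. The projection-free Online Newton Step of Garber and Kretzu (2023) evaluates gradients at infeasible points. Their Assumption 1 therefore requires smoothness and curvature on a ball of radius $3R$, where $R$ is the radius of $\mathcal K$. Their Appendix E relaxes this to a neighborhood $\mathcal K_\delta$ of width $\delta=\widetilde O(T^{-1/6})$.

There are thus three candidate assumptions: regularity on the large ball, on $\mathcal K_\delta$, or on $\mathcal K$ alone. *Up to constants, do they describe the same losses on $\mathcal K$? If not, can a learner feel the difference?*

We show that the three classes differ and determine by how much. Passing from $\mathcal K$ to a neighborhood can be impossible (Theorem 5). Passing from $\mathcal K_\delta$ to the large ball costs a factor $\Theta(\log(R/\delta))$ in smoothness, and only constants in the other parameters of Garber and Kretzu's bounds (Theorem 6 and Corollary 7). The same logarithm appears in a regret lower bound that holds for every algorithm (Theorem 9).

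Earlier results suggest the opposite answer. A function with Lipschitz gradient on a convex set extends with a constant-factor loss if convexity is not required (Wells, 1973; Azagra et al., 2018). A convex $C^1$ function on a convex body has a convex $C^1$ extension (Azagra and Mudarra, 2017; see Mudarra, 2026, for sharp Lipschitz constants). A convex $M$-smooth extension exists exactly when the cocoercivity inequality
$$f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\tfrac1{2M}\|\nabla f(x)-\nabla f(y)\|^2\tag{1}$$
holds on $\mathcal K$ (Taylor et al., 2017, for finite sets; Azagra and Mudarra, 2017; Azagra et al., 2018).

The closest work is that of Drori (2018). He gave a $\beta$-smooth convex function on an open convex set that violates (1) with $M=\beta$. He also proved a weaker inequality that ignores the part of the gradient orthogonal to $y-x$, and computed numerical bounds by subdividing the segment. His example shows that extension can increase the smoothness constant. We know of no earlier result showing that the increase is unbounded, giving its rate, or showing that it affects a minimax rate. Table 1 summarizes our answers.

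| Losses convex and $\beta$-smooth on | Smoothness of the best global extension from $\mathcal K$ | Minimax regret for $V=\beta^2R^2$ |
|---|---|---|
| the ball of radius $3R$ (known) | $\beta$ | $\Theta(\beta R^2)$ |
| $\mathcal K_\delta$ | $\Theta(\beta\log(2+R/\delta))$ | $\Theta(\beta R^2\log(2+\min\{T,R/\delta\}))$ |
| $\mathcal K$ | infinite | $\Theta(\beta R^2\log(2+T))$ |
| $\mathcal K$, with condition number $\kappa$ | $\frac\beta4\ln\kappa+O(\beta)$ | not studied |

*Table 1: Worst-case bounds. $V$ bounds the sum of squared gradient norms at the best fixed point.*

Technically, the usual proof of (1) takes a gradient step, which may leave $\mathcal K$. We stay on the segment from $y$ to $x$ and apply a weighted Cauchy–Schwarz inequality, whose weight has a logarithmically divergent reciprocal. Explicit functions of two variables realize this divergence.

**Other ways around the assumption.** A particular algorithm can sometimes avoid the issue by replacing each loss with a quadratic minorant, as in Hazan et al. (2007). Theorem 9 shows that no such device preserves all guarantees. Our results concern the class of losses, and do not change the $T^{2/3}$ rate of Garber and Kretzu.

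## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean and $\mathcal B$ is the closed unit ball. A *convex body* is a compact convex set with nonempty interior. Throughout, $\mathcal K\subseteq R\mathcal B\subset\mathbb R^n$ is a convex body and $\mathcal K_\delta=\mathcal K+\delta\mathcal B$. For a function $f$ and points $x,y$ we write
$$D=D_f(y,x)=f(y)-f(x)-\nabla f(x)^\top(y-x),$$
$$q=\|\nabla f(x)-\nabla f(y)\|,\qquad P=(\nabla f(x)-\nabla f(y))^\top(x-y).$$
Thus (1) reads $q^2\le2MD$.

### 2.2 Problem setup: smooth losses on a convex body

A continuous function is *$\beta$-smooth* on a convex body if its gradient exists in the interior and is $\beta$-Lipschitz there. On the boundary, the gradient is defined by continuity. Every smooth extension of $f$ therefore has the same gradient as $f$ on $\mathcal K$.

A function is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave, which implies that $f$ is convex. A $\beta$-smooth, $\mu$-strongly convex function has *condition number* $\kappa=\beta/\mu$.

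On round $t=1,\dots,T$ the learner picks $x_t\in\mathcal K$ and then sees the whole function $f_t$. The regret is $\sum_tf_t(x_t)-\min_{x\in\mathcal K}\sum_tf_t(x)$.

### 2.3 Cocoercivity and extension

The next two lemmas are versions of the two directions of the known extension criterion. We include the proofs because we need a margin in the first and an error term in the second.

**Lemma 1.** *If $f$ is convex and $\beta$-smooth on $\mathcal K_\delta$, then $D\ge\min\{q^2/(2\beta),\,\delta q/2\}$ for all $x,y\in\mathcal K$.*

*Proof.* The function $w\mapsto f(w)-\nabla f(x)^\top w$ is minimized over $\mathcal K_\delta$ at $x$, and its value at $y$ exceeds the minimum by $D$. A step of length $s=\min\{q/\beta,\delta\}$ from $y$ along its negative gradient decreases it by at least $sq-\beta s^2/2\ge sq/2$. ∎

Since $q\le2\beta R$, convexity and smoothness on $3R\mathcal B$ give (1) on $\mathcal K$ with $M=\beta$.

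**Lemma 2.** *Let $f$ be convex and smooth on $\mathcal K$, with $\|\nabla f\|\le G$. Suppose $q^2\le2M(D+\xi)$ for all $x,y\in\mathcal K$. Then there is a convex $M$-smooth $F:\mathbb R^n\to\mathbb R$ with $\|\nabla F\|\le G$, such that $f\le F\le f+\xi$ on $\mathcal K$.*

*Proof.* Write $g_x=\nabla f(x)$ and define
$$h(w)=\max_{x\in\mathcal K}\Big\{f(x)+g_x^\top(w-x)+\tfrac{\|g_x\|^2}{2M}\Big\},\qquad F(y)=\min_w\Big\{h(w)+\tfrac M2\|w-y\|^2\Big\}.$$
As the Moreau envelope of a convex $G$-Lipschitz function, $F$ is convex, $M$-smooth and $G$-Lipschitz. Fix $y\in\mathcal K$. Keeping only $x=y$ in the maximum gives $F(y)\ge f(y)$. Taking $w=y-g_y/M$ gives
$$F(y)\le\max_{x\in\mathcal K}\{f(y)-D+q^2/(2M)\}\le f(y)+\xi.\qquad∎$$

## 3 Cocoercivity on a Convex Set

The following lemma is the source of all our upper bounds. It uses nothing about $f$ outside $\mathcal K$.

**Lemma 3.** *Let $f$ be convex and $\beta$-smooth on $\mathcal K$, and let $x,y\in\mathcal K$. For all $\theta>0$ and $0<r\le2R$,*
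$$q^2\le\beta\ln(1+1/\theta)\,(D+\theta P),\tag{2}$$
$$q^2\le\beta\big(1+\ln(2R/r)\big)\big(D+\beta r^2/2\big).\tag{3}$$
*If $f$ is also $\mu$-strongly convex with $\mu>0$, then*
$$q^2\le(\beta+\mu)\big(1+\tfrac12\ln\kappa\big)D.\tag{4}$$

*Proof.* Take $\mu=0$ for (2) and (3). The map $w\mapsto\nabla f(w)-\frac{\beta+\mu}2w$ is $\frac{\beta-\mu}2$-Lipschitz on $\mathcal K$. Indeed, mollifications of $f$ in the interior have Hessians between $\mu I$ and $\beta I$, and the claim passes to the limit and then to the boundary. This is the Baillon–Haddad theorem on convex sets (Pérez-Aros and Vilches, 2021).

Let $\ell=\|x-y\|>0$ and $e=(x-y)/\ell$. For $s\in[0,\ell]$ put $\gamma(s)=\nabla f(y+se)$ and $a(s)=\gamma'(s)^\top e$. Almost everywhere $\|\gamma'-\frac{\beta+\mu}2e\|\le\frac{\beta-\mu}2$, that is,
$$\|\gamma'\|^2\le(\beta+\mu)a-\mu\beta.\tag{5}$$
Moreover,
$$D=\int_0^\ell(\gamma(\ell)-\gamma(s))^\top e\,ds=\int_0^\ell s\,a(s)\,ds,\qquad P=\ell\int_0^\ell a(s)\,ds.$$
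For any positive weight $\omega$, Cauchy–Schwarz gives
$$q^2\le\Big(\int_0^\ell\|\gamma'\|\Big)^2\le\int_0^\ell\frac1\omega\cdot\int_0^\ell\omega\|\gamma'\|^2.$$
The weight $\omega(s)=s+\theta\ell$ yields (2).

For $\omega(s)=\max\{s,r\}$, (5) and $\|\gamma'\|\le\beta$ give
$$\int_0^\ell\omega\|\gamma'\|^2\le(\beta+\mu)D-\tfrac12\mu\beta\ell^2+\tfrac12\beta^2r^2.$$
Since $\int_0^\ell1/\omega\le\int_0^{2R}1/\omega=1+\ln(2R/r)$, we obtain (3). For (4), take $r=\ell/\sqrt\kappa$. The last two terms above then cancel, and $\int_0^\ell1/\omega=1+\frac12\ln\kappa$. ∎

The exact relation between two points can also be found. Normalize $\beta=1$ and $\|x-y\|=1$, and write $\nabla f(x)-\nabla f(y)=pe+be_\perp$, where $e_\perp$ is a unit vector orthogonal to $e=x-y$ and $b\ge0$. The Lipschitz property above gives $b^2\le p(1-p)$.

The curve $s\mapsto2\gamma(s)-se$ has speed at most one and prescribed endpoints. Viewed as a chain, its potential energy determines $D$, so the extremal curve is a catenary. The proof is in Appendix A.

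**Theorem 4.** *Suppose $0<b^2<p(1-p)$, and let $\zeta>0$ solve $\zeta/\sinh\zeta=b/\sqrt{p(1-p)}$. Every convex $1$-smooth function on a convex body with these data satisfies*
$$|2D-p|\le p(1-p)\Big(\coth\zeta-\frac{\zeta}{\sinh^2\zeta}\Big).\tag{6}$$
*Conversely, every such triple $(p,b,D)$ that satisfies (6) strictly is realized by a convex $1$-smooth function on a rectangle with $x,y$ in its interior.*

For comparison, globally smooth functions satisfy (6) with right-hand side $p(1-p)-b^2$. Drori's inequality has right-hand side $p(1-p)$, which is the limit of (6) as $b\to0$.

## 4 Extending the Losses

Our lower bounds need suitable coordinates. Let $n\ge2$, and take a ball inside $\mathcal K$ that touches the boundary. Move the contact point to the origin and rescale the ball to radius one. Its tangent hyperplane supports $\mathcal K$. Hence there are two orthonormal coordinates $(s,z)$ such that
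$$\mathcal K\subseteq\{z\ge0\},\qquad(s,s^2)\in\mathcal K\quad\text{for }0\le s\le1.\tag{7}$$
All our examples in this section ignore the other coordinates.

For $z>0$, set $m=\max\{s,0\}/z$ and $\lambda(m)=\frac12\ln(1+m^2)$, and define
$$\Phi(s,z)=z\big(m\arctan m-\lambda(m)\big).$$
Then $\nabla\Phi=(\arctan m,-\lambda(m))$. The Hessian vanishes for $s<0$, and for $s>0$ it is
$$\frac1{z(1+m^2)}\begin{pmatrix}1&-m\\-m&m^2\end{pmatrix},$$
with eigenvalues $0$ and $1/z$. So $\phi_\epsilon(s,z)=\epsilon\,\Phi(s,z+\epsilon)$ is convex and $1$-smooth on $\{z\ge0\}$.

Since $\Phi$ is positively homogeneous, its tangent planes pass through the origin. For $x=(s,z)$, $m=\max\{s,0\}/(z+\epsilon)$ and $\tau\ge0$, this gives
$$\partial_z\phi_\epsilon(x)=-\epsilon\lambda(m),\qquad D_{\phi_\epsilon}\big((-\tau,0),x\big)=\epsilon\tau\arctan m+\epsilon^2\lambda(m).\tag{8}$$
With $y=0$ we get $q^2/(2D)\ge\lambda(m)/2$, which is unbounded. Summing over scales gives our first main result.

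**Theorem 5.** *For every convex body $\mathcal K\subset\mathbb R^n$ with $n\ge2$, there is a smooth $1$-exp-concave function on $\mathcal K$ that has no convex $M$-smooth extension to $\mathcal K_\delta$, for any $M<\infty$ and $\delta>0$. If the boundary of $\mathcal K$ contains a segment, the function can be taken $C^\infty$ in a neighborhood of $\mathcal K$.*

*Proof.* We first find a smooth convex $f$ on $\mathcal K$ with $f(0)=0$, and points $x_k,y_k\to0$ in $\mathcal K$, such that
$$q_k>0,\qquad D_k=o(q_k^2),\qquad\|\nabla f(x_k)\|+\|\nabla f(y_k)\|=O(q_k).\tag{9}$$
Let $\epsilon_j=\exp(-4^j)$ and
$$f(s,z)=\sum_{j\ge1}2^{-j}\phi_{\epsilon_j}(s-\epsilon_j,z).$$
The $j$th term is $2^{-j}$-smooth, and it vanishes with its gradient at the origin. The series therefore converges in $C^1(\mathcal K)$ to a convex $1$-smooth function.

Take $y_k=0$ and $x_k=(\sqrt{\epsilon_k},\epsilon_k)$ for $k\ge2$. The terms with $j<k$ vanish near both points, because $\sqrt{\epsilon_k}<\epsilon_{k-1}$. For $j\ge k$,
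$$m_j=\frac{\sqrt{\epsilon_k}-\epsilon_j}{\epsilon_k+\epsilon_j}\ge\frac1{4\sqrt{\epsilon_k}},\qquad\text{so}\qquad\lambda(m_j)\ge4^{k-1}\ge\arctan m_j.$$
Put $Q=\sum_{j\ge k}2^{-j}\epsilon_j\lambda(m_j)\ge2^{k-2}\epsilon_k$. By (8), $q_k\ge Q$ and $D_k\le2\epsilon_kQ$. Thus $q_k^2/D_k\ge2^{k-3}$. Since $\nabla f(0)=0$, (9) holds. Appendix B gives a $C^\infty$ function satisfying (9) when the boundary contains a segment.

Now scale $f$ so that $|f|\le1/2$ on $\mathcal K$, and let $g(v)=-\ln(1-v)$. Then $g\circ f$ is smooth and $1$-exp-concave, and
$$D_{g\circ f}(y,x)=g'(f(x))\,D_f(y,x)+D_g(f(y),f(x)).$$
By convexity and (9), $|f(y_k)-f(x_k)|=O(q_k\|x_k-y_k\|)=o(q_k)$. Hence $D_{g\circ f}(y_k,x_k)=o(q_k^2)$. Since $g'(0)=1$, the gradients of $g\circ f$ at the two points differ in norm by $(1+o(1))q_k$, which tends to zero. An extension to $\mathcal K_\delta$ would now contradict Lemma 1. ∎

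A little strong convexity, a thin margin or a small error each restores extendability. The next theorem gives the cost.

**Theorem 6.** *Let $f$ be convex and $\beta$-smooth on $\mathcal K$, with $\|\nabla f\|\le G$ there. In each case below there is a convex $M$-smooth $F:\mathbb R^n\to\mathbb R$ with $\|\nabla F\|\le G$.*

1. *If $f$ has condition number $\kappa$, then $F=f$ on $\mathcal K$ and $M=\beta(1+\frac14\ln\kappa)$.*
2. *If $f$ is convex and $\beta$-smooth on $\mathcal K_\delta$, where $0<\delta\le2R$, then $F=f$ on $\mathcal K$ and $M=\beta(\frac32+\frac12\ln\frac{2R}\delta)$.*
3. *For any $0<\xi\le2\beta R^2$, we can have $f\le F\le f+\xi$ on $\mathcal K$ and $M=\beta(\frac12+\frac14\ln\frac{2\beta R^2}\xi)$.*

*Conversely, fix any $\mathcal K$ with $n\ge2$. A value of $M$ that works for all $f$ must be at least, respectively,*
$$\beta\big(\tfrac14\ln\kappa-\tfrac12\big),\qquad\big(\tfrac14-o(1)\big)\beta\ln\tfrac1\delta,\qquad\Omega\big(\beta\ln\tfrac1\xi\big),$$
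*where $\delta,\xi\to0$. In the second bound, $\frac14$ improves to $\frac12$ if the boundary contains a segment.*

*Proof.* We check the hypothesis of Lemma 2. Item 1 follows from (4) and $2+\ln\kappa\le2\kappa$. Item 3 follows from (3) with $\beta r^2/2=\xi$.

For Item 2, note that $\beta(1+\ln(2R/\delta))=2(M-\beta)$. Suppose $q^2>2MD$. Since $M\ge\beta$, Lemma 1 forces $D\ge\delta q/2$, and hence $\delta<q/M$. Then (3) with $r=\delta$ gives
$$q^2\le2(M-\beta)\Big(\frac{q^2}{2M}+\frac{\beta q^2}{2M^2}\Big)=\Big(1-\frac{\beta^2}{M^2}\Big)q^2,$$
a contradiction. The lower bounds are proved in Appendix B. ∎

Exp-concavity can be preserved as well. The proof is also in Appendix B.

**Corollary 7.** *Let $f$ be $\beta$-smooth and $\alpha$-exp-concave on $\mathcal K_\delta$, with $\|\nabla f\|\le G$ there and $0\le\delta\le R$. If $\delta>0$, set $\xi=0$ and take $M$ from Item 2. If $\delta=0$, fix $0<\xi\le\min\{GR,\beta R^2\}$ and take $M$ from Item 3. Then there is a function $F$ on $3R\mathcal B$ that is $(2M+4\beta)$-smooth and $\min\{\alpha,\frac1{20GR}\}$-exp-concave, has $\|\nabla F\|\le2G$, and satisfies $f\le F\le f+2\xi$ on $\mathcal K$.*

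Thus, up to an error of order $1/T$ per round, regularity on $\mathcal K$ implies Garber and Kretzu's Assumption 1 with $\beta$ replaced by $O(\beta\log T)$. The quantity $GR+1/\alpha$ in their bounds changes by a constant factor.

A method that uses global smoothness only in its analysis need not compute any extension. It can be run on $f_t+\frac\beta{2T}\|\cdot\|^2$. By Item 1 these losses are restrictions of globally $O(\beta\log T)$-smooth functions, and the perturbation changes the regret by at most $\beta R^2/2$.

Because the obstruction is only logarithmic, algebraic examples cannot exhibit it.

**Observation 8.** *If $\mathcal K$ and $f$ are semialgebraic, and $f$ is convex and smooth on $\mathcal K$, then $f$ has a smooth convex extension to $\mathbb R^n$.*

*Proof.* The function $\xi\mapsto\sup_{x,y}q^2/(D+\xi)$ is semialgebraic, and by (3) it is $O(\ln(1/\xi))$ as $\xi\to0$. A semialgebraic function that is unbounded near $0$ grows at least like a power of $1/\xi$. So this one is bounded, and Lemma 2 applies with $\xi=0$. ∎

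## 5 The Logarithm in the Minimax Regret

For globally smooth losses, regret can be bounded by the gradients at the comparator, with an additive $O(\beta R^2)$ (Gao et al., 2026). We now determine what happens without global smoothness.

Consider loss sequences that are convex and $\beta$-smooth on $\mathcal K_\delta$, and whose sum has a minimizer $x^*$ over $\mathcal K$ with $\sum_t\|\nabla f_t(x^*)\|^2\le V$. Let $\mathcal R^*$ be the minimax expected regret on this class, in the worst case over $n$ and $\mathcal K\subseteq R\mathcal B$. The learner may randomize and knows $\mathcal K$ and all parameters. We read $R/0$ as $\infty$.

**Theorem 9.** *For all $T\ge1$ and $V,\delta\ge0$,*
$$\mathcal R^*=O\bigg(R\sqrt V+\beta R^2\ln\Big(2+\min\Big\{\frac{\sqrt{VT}}{\beta R},\frac R\delta\Big\}\Big)\bigg).$$
*A matching lower bound holds whenever $\delta=0$ or $V\ge\beta^2R^2$.*

*Proof of the upper bound.* Let $g_t=\nabla f_t(x_t)$. Run projected gradient descent with step sizes $\eta_t=\sqrt2R\,(\sum_{i\le t}\|g_i\|^2)^{-1/2}$, skipping zero gradients. Let $D_t,q_t,P_t$ refer to $f_t$ with $x=x_t$ and $y=x^*$, and put $Q^2=\sum_tq_t^2$. The standard analysis (Orabona, 2019) gives
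$$S:=\sum_tg_t^\top(x_t-x^*)\le\frac{2R^2}{\eta_T}+\frac12\sum_t\eta_t\|g_t\|^2\le3R\Big(\sum_t\|g_t\|^2\Big)^{1/2}\le3R(\sqrt V+Q).$$
The regret equals $S-\sum_tD_t$. As in Yan et al. (2024), we use the negative term to cancel $Q$.

We have $\sum_tP_t\le S+2R\sqrt{VT}$. Sum (2) over $t$, with $\theta=(1+\sqrt{VT}/(\beta R))^{-1}$ and $\Lambda=\ln(1+1/\theta)$. This gives
$$S-\sum_tD_t\le(1+\theta)S+2\theta R\sqrt{VT}-\frac{Q^2}{\beta\Lambda}\le6R\sqrt V+9\beta R^2\Lambda+2\beta R^2.$$

If $\delta>0$, Item 2 of Theorem 6, with margin $\min\{\delta,2R\}$, also gives $Q^2\le2M\sum_tD_t$. The regret is then at most $3R\sqrt V+\frac92MR^2$. ∎

The lower bound is proved in Appendix C. The instance that forces the logarithm is oblivious, has dimension $O(T)$, and can be made exp-concave.

Two cases are worth noting, with $\beta=R=1$. With no margin, the regret is constant when $V=0$, but is already $\Theta(\log T)$ when $V=T^{-1/2}$. With the margin $\delta=T^{-1/6}$ and $V=1$, it is $\Theta(\log T)$, whereas smoothness on $3R\mathcal B$ gives $\Theta(1)$. So the two domains considered by Garber and Kretzu have different minimax rates.

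## 6 Discussion

Smoothness outside the feasible set is a real assumption, and it is worth a logarithmic factor, both for extension and for regret.

Our extensions are defined by a nonconcave maximization over $\mathcal K$, and we do not know whether comparable ones can be evaluated efficiently at infeasible points. We also leave open the exact regret when $\delta>0$ and $V\ll\beta^2R^2$, and its dependence on a fixed dimension.

## Appendix A. Proof of Theorem 4

With $\gamma$ as in Lemma 3, let $\Gamma(s)=2(\gamma(s)-\gamma(0))-se$. This is a $1$-Lipschitz curve from $0$ to $(2p-1)e+2be_\perp$. Write $\Gamma_1,\Gamma_2$ for its components along $e,e_\perp$. The integral formula for $D$ gives
$$2D-p=\tfrac12\Gamma_1(1)-\int_0^1\Gamma_1=:E(\Gamma).$$

Set $c=b/\zeta=\sqrt{p(1-p)}/\sinh\zeta$, and define $v_0$ by $\tanh v_0=2p-1$. Consider the catenary $v\mapsto c\cosh v\,e+cv\,e_\perp$ for $|v-v_0|\le\zeta$. Its length is $2c\cosh v_0\sinh\zeta=1$, and its displacement is $(2p-1)e+2be_\perp$. Let $\Gamma^*$ be its arc-length parametrization, translated to start at $0$. Then
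$$E(\Gamma^*)=c\cosh v_0\cosh\zeta-c^2\int_{v_0-\zeta}^{v_0+\zeta}\cosh^2v\,dv=c^2(\sinh\zeta\cosh\zeta-\zeta),$$
which is the right-hand side of (6).

The unit tangent of $\Gamma^*$ points along $w(s)=(s-s_0)e+ce_\perp$ for a constant $s_0$. Therefore $w^\top(\Gamma'-\Gamma^{*\prime})\le0$ almost everywhere. Integrating by parts gives $\int\Gamma_1\ge\int\Gamma_1^*$, so $E(\Gamma)\le E(\Gamma^*)$. The reversed curve $s\mapsto\Gamma(1)-\Gamma(1-s)$ has the same endpoints and the opposite value of $E$. This proves (6).

For the converse, the straight chord has $E=0$ and speed less than one. Taking a convex combination with $\Gamma^*$ or its reversal, we obtain any value $|E|<E(\Gamma^*)$ from an analytic planar curve $\Gamma$ with speed less than one. Put $y=(0,0)$, $x=(1,0)$ and
$$f(s,z)=\tfrac14(s^2+z^2)+\tfrac12\Big(\int_0^s\Gamma_1+z\Gamma_2(s)-\tfrac12z^2\Gamma_1'(s)\Big).$$
On the segment, $\nabla f=\frac12(se+\Gamma(s))$, so $f$ has the required data. The Hessian there has eigenvalues $\frac12(1\pm\|\Gamma'(s)\|)\in(0,1)$. By continuity, they stay in $(0,1)$ on a rectangle around the segment. ∎

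## Appendix B. Remaining Proofs for Section 4

### B.1 The infinitely differentiable example in Theorem 5

A hyperplane supporting $\mathcal K$ at the midpoint of a boundary segment contains that segment. After rescaling, we may therefore assume
$$\mathcal K\subseteq\{z\ge0\},\qquad[0,1]\times\{0\}\subseteq\mathcal K.\tag{10}$$
Let $a_k=2^{-k}$ and $I_k=[a_k,2a_k]$ for $k\ge1$. Consider the inequality
$$\Big(\int_{I_k}\chi\Big)^2>k\int_{I_k}(2a_k-s)\chi(s)^2\,ds.\tag{11}$$
It holds for $\chi(s)=1/(2a_k-s+\tau)$ with small $\tau>0$, because the integral on the right is at most $\int_{I_k}\chi=\ln(1+a_k/\tau)$. By approximation in $L^2(I_k)$, it also holds for some nondecreasing $\chi_k\in C^\infty(\mathbb R)$ that is zero to the left of $I_k$ and constant to its right.

Set $\chi=\sum_k\epsilon_k\chi_k$ and $\theta_k=\sum_{j>k}\epsilon_j\max\chi_j$. On $I_k$ we have $\chi=\epsilon_k\chi_k+\theta_k$, and to the left of $I_k$ we have $0\le\chi\le\theta_k$. Choose the $\epsilon_k>0$ successively, decreasing so fast that:

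- the series and all its derivatives converge uniformly;
- $\chi$ satisfies (11) for every $k$;
- $\theta_k\le\min\{1,\epsilon_k\int_{I_k}\chi_k\}$.

Let $A$ and $B$ vanish for $s\le0$ and satisfy $A''=\chi^2$, $B'=\chi$. Define
$$f(s,z)=\tfrac12z^2+zB(s)+A(s).$$
This function is $C^\infty$. Its Hessian $\begin{pmatrix}\chi^2+z\chi'&\chi\\\chi&1\end{pmatrix}$ is positive semidefinite for $z\ge0$.

Take $x_k=(a_k,0)$ and $y_k=(2a_k,0)$. Then $q_k\ge\int_{I_k}\chi$ and $D_k=\int_{I_k}(2a_k-s)\chi^2<q_k^2/k$. Also $\|\nabla f(x_k)\|\le a_k(\theta_k^2+\theta_k)\le q_k$, and so $\|\nabla f(y_k)\|\le2q_k$. This proves (9). ∎

### B.2 The lower bounds in Theorem 6

Take $\beta=1$, $y=0$ and the coordinates (7). Rescaling $\mathcal K$ changes $\delta$ and $\xi$ only by constant factors. By Lemma 1, a globally $M$-smooth convex function has $q^2\le2MD$ at every pair of points.

*Item 1.* Let $\mu=1/\kappa$ and $f=(1-\mu)\phi_\epsilon+\frac\mu2\|\cdot\|^2$. Take $x=(s,s^2)$ with $s=\epsilon\sqrt\kappa$, and put $L=(1-\mu)\lambda(\sqrt\kappa)\ge\frac12\ln\kappa-\frac12$. As $\epsilon\to0$, (8) gives $D/\epsilon^2\to L+\frac12$ and $\liminf q/\epsilon\ge L$. Hence
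$$M\ge\frac{L^2}{2L+1}\ge\frac L2-\frac14\ge\frac14\ln\kappa-\frac12.$$

*Item 2.* Let $\epsilon=\delta\ln(1/\delta)$ and $f=(1-\delta/\epsilon)\phi_\epsilon$. This function is convex and $1$-smooth on $\{z\ge-\delta\}\supseteq\mathcal K_\delta$. By (8), $M\ge(1-o(1))\lambda(m)/2$. The point $x=(\sqrt\epsilon,\epsilon)$ has $m=1/(2\sqrt\epsilon)$, which gives the constant $\frac14$. In the coordinates (10), the point $x=(1,0)$ has $m=1/\epsilon$, which gives $\frac12$.

*Item 3.* Let $\epsilon=\xi^{1/5}$, $f=\phi_\epsilon$ and $x=(\sqrt\epsilon,\epsilon)$. We may assume $1\le M\le\ln(1/\xi)$. The function $u=F-f$ is $2M$-smooth on $\mathcal K$, and $|u|\le\xi$ there.

Both $x$ and $y$ lie in the inscribed unit ball. So each is within $\sqrt\xi$ of the center of a ball of radius $\sqrt\xi$ contained in $\mathcal K$. At such a center, $\sqrt\xi\,\|\nabla u\|\le2\xi+M\xi$. Hence $\|\nabla u\|=O(M\sqrt\xi)=o(\epsilon^2)$ at $x$ and $y$.

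The values of $q$ and $D$ for $F$ therefore differ from those for $f$ by $o(\epsilon^2)$. This gives $M\ge(1-o(1))\lambda(m)/2=\Omega(\ln(1/\xi))$. ∎

### B.3 Proof of Corollary 7

Let $a=\min\{\alpha,1/(20GR)\}$ and $G_0=\max_{\mathcal K}\|\nabla f\|$. Subtract a constant so that $f$ vanishes at some point of $\mathcal K$. On $\mathcal K_\delta$ we then have $|f|\le3GR$, so $e^{-af}\le1.2$.

The function $h=(1-e^{-af})/a$ is convex, and almost everywhere
$$0\preceq\nabla^2h=e^{-af}\big(\nabla^2f-a\nabla f\nabla f^\top\big)\preceq1.2\beta I.$$
This also shows $aG_0^2\le\beta$. Theorem 6, applied to $h/1.2$, yields a convex $1.2M$-smooth function $H$ with $\|\nabla H\|\le1.2G_0$ and $h\le H\le h+1.2\xi$ on $\mathcal K$.

On $3R\mathcal B$ we have $|H|\le1.2(\xi+4GR)\le6GR$, so $1-aH\ge0.7$. Define $F=-a^{-1}\ln(1-aH)$. It is $a$-exp-concave, has $\|\nabla F\|\le2G_0$, and satisfies $f\le F\le f+2\xi$ on $\mathcal K$. Finally, almost everywhere,
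$$0\preceq\nabla^2F=\frac{\nabla^2H}{1-aH}+a\nabla F\nabla F^\top\preceq(2M+4\beta)I.\qquad∎$$

## Appendix C. Proof of the Lower Bound in Theorem 9

Two standard instances on $[-R,R]$ give $\mathcal R^*=\Omega(R\sqrt V+\beta R^2)$. The first uses the losses $\pm\sqrt{V/T}\,x$ with independent random signs. The second uses $f_1(x)=\frac\beta2(x\pm R)^2$ with a random sign, followed by zero losses.

For the logarithm, rescale so that $\beta=4$ and $R=2$. Put
$$N=\big\lfloor\min\{T/2,\ 1/(64\delta^2)\}\big\rfloor,\qquad\nu=\min\{1,\sqrt V\}.$$
We will show that if $\nu\sqrt N>16$, then
$$\mathcal R^*\ge\tfrac18\big(\ln(\nu\sqrt N/16)-1\big).\tag{12}$$
With the first two instances, this gives $\mathcal R^*=\Omega(\sqrt V+\ln(2+\nu\sqrt N))$. That is the claim when $\delta=0$ and $V\le1$. When $V\ge1$, the claim follows because $\min\{\sqrt{VT},1/\delta\}=O(\sqrt V(1+\sqrt N))$ and $\ln\sqrt V\le\sqrt V$.

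**The feasible set.** Let $\epsilon=1/(4\sqrt N)$ and $d=4\epsilon$, so that $\delta\le\epsilon/2$. Choose unit vectors $c_\tau\in\mathbb R^{6N}$, indexed by $\tau\in\{\pm1\}^N$, with pairwise inner products at most $1/2$. They can be chosen greedily: by Hoeffding's inequality, a normalized random sign vector violates any one constraint with probability at most $e^{-3N/4}<2^{-N}$. Define
$$u_\tau=(d\tau,c_\tau),\qquad\mathcal K=\operatorname{conv}\Big(\{u_\tau\}_\tau\cup\big([-d,d]^N\times\tfrac12\mathcal B\big)\Big).$$
This is a convex body inside $2\mathcal B\subset\mathbb R^{7N}$.

For $x=(z,w)$, let $r_\tau(x)=1-c_\tau^\top w$. It vanishes at $u_\tau$ and is at least $1/2$ at every other generating point. By convexity, for all $x\in\mathcal K$,
$$|z_t-d\tau_t|\le4d\,r_\tau(x),\qquad r_\tau(x)+r_{\tau'}(x)\ge\tfrac12\quad(\tau\ne\tau').\tag{13}$$

**The losses.** Let $r_0=2\epsilon/\nu$ and $r_1=1/32$, so that $r_1/r_0=\nu\sqrt N/16>1$. For $r>-r_0$, define
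$$\psi(r)=v-1-\ln v,\qquad\text{where }v=\min\{1,(r+r_0)/r_1\}.$$
This function is nonnegative and $C^1$. It vanishes when $r+r_0\ge r_1$. Elsewhere, $\psi''=(r+r_0)^{-2}\ge(\psi')^2$. Let $L=\psi(0)\ge\ln(r_1/r_0)-1$.

For $t\le N$ and $\sigma\in\{\pm1\}$, write $\zeta=d-\sigma z_t$ and define
$$f_{t,\sigma}(x)=-\epsilon L\sigma z_t+\tfrac12\zeta^2+\epsilon(2\epsilon-\zeta)\sum_{\tau:\,\tau_t=\sigma}\psi(r_\tau(x)).$$

Call $\tau$ *active* at $x\in\mathcal K_\delta$ if $r_\tau(x)+r_0\le r_1$. By (13), at most one $\tau$ is active, since $\frac12-2\delta>2r_1$. If no index in the sum is active, the Hessian is that of $\frac12\zeta^2$. Otherwise, (13) gives for the active index
$$|\zeta|\le\delta+4d(r_\tau+\delta)\le\delta+4dr_1\le\epsilon,\qquad r_\tau+r_0\ge r_0-\delta\ge\epsilon.$$
In the orthonormal coordinates $(r_\tau,\zeta)$, the Hessian is
$$\begin{pmatrix}\epsilon(2\epsilon-\zeta)\psi''&-\epsilon\psi'\\-\epsilon\psi'&1\end{pmatrix}.$$
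Its determinant is nonnegative and its trace lies in $[1,4]$. Since $f_{t,\sigma}$ is $C^1$ and piecewise $C^2$, it is convex and $4$-smooth on $\mathcal K_\delta$. The bound on $|\zeta|$ also gives
$$f_{t,\sigma}(x)\ge-\epsilon L\sigma z_t.\tag{14}$$

At $u_\tau$, with $\sigma=\tau_t$, the derivative in $z_t$ is $-\epsilon L\sigma+\epsilon L\sigma=0$. Thus
$$f_{t,\tau_t}(u_\tau)=-2\epsilon^2L,\qquad\nabla f_{t,\tau_t}(u_\tau)=(0,pc_\tau),\qquad p=2\epsilon^2|\psi'(0)|\le\epsilon\nu.$$

**The adversary.** Draw $\tau$ uniformly at random. Use $f_t=f_{t,\tau_t}$ for $t\le N$, then $f_t=p\,r_\tau$ for $N<t\le2N$, and zero losses afterwards.

The gradients at $u_\tau$ sum to zero, so $u_\tau$ minimizes the total loss. Their squared norms sum to $2Np^2\le\nu^2/8\le V$. The total loss of $u_\tau$ is $-2N\epsilon^2L=-L/8$.

For $t\le N$, the learner's point is independent of $\tau_t$, so its expected loss is nonnegative by (14). All later losses are nonnegative on $\mathcal K$. The expected regret is therefore at least $L/8$, which proves (12). ∎

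**Exp-concave losses.** The losses above and their gradients are bounded on $\mathcal K_\delta$ by $C/2$, for an absolute constant $C$. Let $g(v)=-C\ln(1-v/C)$. Use $g\circ f_{t,\tau_t}$ in the first $N$ rounds and $g(p'r_\tau)$ in the next $N$, where $p'=g'(-2\epsilon^2L)\,p\le p$.

These losses are $1/C$-exp-concave and $O(1)$-smooth, and their gradients at $u_\tau$ still cancel. We have $g(v)\ge v$ throughout, and $g(v)\le v/2$ on $[-C/2,0]$. Hence the expected regret is at least $L/16$.
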